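\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Gt}{\tilde\Gamma_{tilt}}
\newcommand{\Gc}{\tilde\Gamma_{conv}}
\newcommand{\ep}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Tilting improves design sensitivity beyond small treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We compare the tilted and conventional sensitivity analyses for the difference in means when each treated individual is matched to $J\ge2$ controls. \citet{fog25} proved that tilting has the larger design sensitivity for Gaussian errors and sufficiently small effects, and asked whether this extends to symmetric log-concave errors. We show that there is an absolute constant $C^*$ such that, for $J\ge C^*$, tilting is strictly superior for every symmetric log-concave law and every positive effect at which the design sensitivities are finite. The same holds for every $J\ge2$ once the conventional design sensitivity reaches $C^*$, and for $J=2$ when the effect is small. The question thus has a positive answer for $J=2$ and for all but finitely many $J$. The constant is not explicit, and the remaining values of $J$ are left open. An expansion in $1/J$, uniform down to zero effect, also ranks the methods outside the log-concave class, and shows that unimodality would not suffice.
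\end{abstract}

\section{Introduction}
Matching balances recorded covariates, but treatment assignment may still depend on covariates that nobody recorded. The model of \citet{ros87} measures this hidden bias by a parameter $\Gamma$. The design sensitivity of a test \citep{ros04} is the largest $\Gamma$ that it withstands in large samples when the treatment works and no bias is present.

With several controls per set, one statistic leads to two different sensitivity analyses. The conventional analysis subtracts a worst-case expectation computed set by set \citep{gas00}, and its design sensitivity is usually found by simulation \citep{ros13}. The tilted analysis \citep{fog23,fog25} alters the statistic so that the worst-case expectation is zero, and its design sensitivity is explicit. Later work has applied tilting \citep{lea26} and has studied design sensitivity under a relaxed model for hidden bias \citep{lin26}.

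To our knowledge, the only theorem ranking the two analyses in terms of the error law is Theorem 4 of \citet{fog25}. It applies to effects $\tau$ below an unspecified threshold, which depends on the law and on $J$. For the difference in means with symmetric errors, it reduces the ranking to an inequality which is verified for the Gaussian law. That paper leaves open whether the inequality holds for all symmetric log-concave laws. For larger effects it offers simulations and heuristics.

This paper removes both restrictions, to Gaussian errors and to small effects, once $J$ exceeds an absolute constant. After a review in \S\ref{sec:back}, we state this result in \S\ref{sec:main}, along with conclusions for small $J$. In \S\ref{sec:exp} we find the leading term of the gap between the two design sensitivities and show that log-concavity makes it positive. Effects in the tail of the error law need other arguments, described in \S\ref{sec:tail}. All proofs are in the appendix.

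\section{Background and review}\label{sec:back}
\subsection{Sensitivity analysis after matching}
Consider a matched set of size $n=J+1$, with responses $Y_1,\dots,Y_n$ and mean $\bar Y$, in which individual 1 is treated. The sensitivity model lets the conditional treatment probabilities within the set differ by a factor of at most $\Gamma$. Under the sharp null hypothesis, the worst-case expectation of the treated response is
\[
\mu_\Gamma=\max_{w\in[1,\Gamma]^n}\ \sum_j w_jY_j\Big/\sum_j w_j .
\]
Put $\kappa=(\Gamma-1)/(\Gamma+1)$ and $H(t)=\sum_j(Y_j-t)_+$. Proposition 1 of \citet{fog25} can be written in either of the forms
\begin{equation}\label{eq:fix}
\mu_\Gamma-\bar Y=\kappa M,\quad M=\frac1n\sum_j|Y_j-\mu_\Gamma|;\qquad\quad (\Gamma-1)H(\mu_\Gamma)=n(\mu_\Gamma-\bar Y).
\end{equation}
Thus $\mu_\Gamma$ is a sample expectile \citep{new87}; \citet{yad22} use the population version of this connection. Up to a constant factor, the set contributes $Y_1-\mu_\Gamma$ to the conventional analysis of the difference in means, and $Y_1-\bar Y-\kappa|Y_1-\bar Y|$ to the tilted analysis.

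\subsection{Generative model and design sensitivity}
We adopt the generative model of \citet{fog25}. Set effects cancel, so the sets may be taken to be independent copies of $Y_1=\tau+\ep_1$, $Y_j=\ep_j$ $(j\ge2)$. The $\ep_j$ are iid with distribution function $F$ and a density $f$ symmetric about zero. We scale so that $\var(\ep)=1$, and write
\[
\bar F=1-F,\qquad a=E|\ep|,\qquad g(t)=E(\ep-t)_+,\qquad \bar\ep_C=J^{-1}\textstyle\sum_{j\ge2}\ep_j .
\]
Call $\tau>0$ \emph{admissible} if $\pr(\ep_2-\ep_1>\tau)>0$. For other positive $\tau$ the treated response is always the largest, and both design sensitivities are infinite.

Let $\theta=E(Y_1-\bar Y)=J\tau/n$ and $\eta=E|Y_1-\bar Y|$. By \citet[\S4.2]{fog25}, the tilted design sensitivity is $\Gt=(\eta+\theta)/(\eta-\theta)$, and the conventional one, $\Gc$, solves $E(\mu_\Gamma)=\tau$. The solution exists and is unique for admissible $\tau$, because $E(\mu_\Gamma)$ increases strictly and continuously from $\tau/n$ to $E(\max_jY_j)$. Write $\mu$ for $\mu_\Gamma$ at $\Gamma=\Gc$. Taking expectations in \eqref{eq:fix}, and rearranging the formula for $\Gt$, gives
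\begin{equation}\label{eq:red}
\frac{J\tau}{\Gc-1}=E\{H(\mu)\},\qquad \frac{J\tau}{\Gt-1}=\Lambda:=J\,E\{g(\tau-\bar\ep_C)\}.
\end{equation}

\section{Comparing design sensitivities across effect sizes}
\subsection{Log-concave errors}\label{sec:main}
\begin{theorem}\label{thm:main}
There is an absolute constant $C^*$ such that the following hold for every symmetric log-concave density $f$.
\begin{itemize}
\item[(i)] If $J\ge C^*$, then $\Gt>\Gc$ for every admissible $\tau$.
\item[(ii)] If $J\ge2$, then $\Gt>\Gc$ for every admissible $\tau$ at which $\Gc\ge C^*$.
\item[(iii)] If $J=2$, there is a $\tilde\tau>0$ such that $\Gt>\Gc$ for $0<\tau<\tilde\tau$.
\end{itemize}
\end{theorem}

The class includes the Gaussian, logistic, Laplace and uniform laws, and no further smoothness is required. Parts (i) and (ii) are new even in the Gaussian case. As $C^*$ depends on neither $f$ nor $\tau$, they confine any exception to bounded $J$ and bounded design sensitivity.

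\subsection{An expansion in the number of controls}\label{sec:exp}
Define
\[
P=\pr(|\ep|\le\tau),\quad Q=1-P,\quad B=E(|\ep|\1\{|\ep|>\tau\}),\quad A=E|\ep-\tau|=B+\tau P .
\]
Under the conditions below, both design sensitivities tend to $(A+\tau)/(A-\tau)$ as $J\to\infty$, so the limit does not rank them. The ranking is decided at order $1/J$ by
\begin{equation}\label{eq:D}
D(\tau)=a-\frac{A^2-\tau^2}{B}+f(\tau)\left\{\frac{\var(A\ep+\tau|\ep-\tau|)}{B^2}-\var(\ep)\right\}.
\end{equation}

\begin{theorem}\label{thm:exp}
Fix $K<\infty$. Consider all pairs $(f,\tau)$, with $f$ symmetric of variance one and $\tau>0$, such that $E(\ep^8)\le K$, $f\le K$, $\bar F(\tau)\ge1/K$, and $f$ is $K$-Lipschitz on $|t|\le\tau+1/K$. Uniformly over these pairs, as $J\to\infty$,
\[
\frac1{\tau^2}\left\{2J\tau\left(\frac1{\Gc-1}-\frac1{\Gt-1}\right)-D(\tau)\right\}\longrightarrow0 .
\]
\end{theorem}

First-order theory for sample expectiles is available \citep{hol16,kra17}, and the first ratio in braces in \eqref{eq:D} is their asymptotic variance. Here we need the bias, with a remainder that stays negligible after division by $\tau^2$ however fast $\tau$ tends to zero. The next theorem supplies the sign.

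\begin{theorem}\label{thm:pos}
If $f$ is symmetric and log-concave, $\tau>0$ and $Q>0$, then $D(\tau)\ge\tau PQ/1800$.
\end{theorem}

Beyond the log-concave class, Theorem \ref{thm:exp} reduces the comparison for small effects and many controls to two scale-free numbers, $x=af(0)$ and $s=\var(\ep)/a^2$.

\begin{corollary}\label{cor}
Let $f$ be symmetric, bounded and Lipschitz near zero, with $E(\ep^8)<\infty$. Put $c(f)=1-6x+xs+4x^2s$. If $c(f)\ne0$, there are $\tilde J$ and $\tilde\tau>0$ such that $\Gt-\Gc$ has the sign of $c(f)$ for all $J\ge\tilde J$ and $0<\tau<\tilde\tau$. One has $c(f)>0$ whenever $s>14-4\sqrt{10}\approx1.351$, while $c(f)<0$ for some unimodal $f$.
\end{corollary}

Hence unimodality cannot replace log-concavity in Theorem \ref{thm:main}(i). \citet{fog25} remarks that some mixtures of centered Gaussians favor the conventional analysis at small effects. Such mixtures have $s\ge\pi/2$, so one that meets the conditions of the corollary can do so for only finitely many $J$.

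\subsection{Effects in the tail of the error law}\label{sec:tail}
Theorem \ref{thm:exp} does not cover $\bar F(\tau)\to0$. There we use order statistics. Let $V_1\ge\dots\ge V_J$ be the control responses, and let $S_k$ be the sum of the $k$ largest of all $n$ responses. Since $H(t)\ge S_k-kt$ for every $t$, and $E(\mu)=\tau$,
\begin{equation}\label{eq:top}
E\{H(\mu)\}\ge E(S_k)-k\tau .
\end{equation}
By \eqref{eq:red}, tilting is superior if the right side exceeds $\Lambda$. For $k=1$ the right side is $E\{g(\tau-V_1)\}$, which handles the largest effects.

\begin{lemma}\label{lem:far}
Let $f$ be symmetric and log-concave and let $\tau$ be admissible. Suppose that $\bar F(t^*)>0$ and
\begin{equation}\label{eq:star}
J\,\pr(\bar\ep_C>t)\le\pr(V_1>t)/2\qquad\text{for all }t\ge t^*.
\end{equation}
Put $u^*=\min\{\bar F(t^*),1/J\}$. If $\bar F(\tau-t^*)\le u^*\exp\{-5/\bar F(t^*)\}$, then $\Gt>\Gc$.
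\end{lemma}

In the intermediate range we compare \eqref{eq:top} with its limit under Laplace errors. Let $G_1<G_2<\cdots$ be the points of a unit-rate Poisson process. For $\lambda>0$, consider the points $Z_i=\log(\lambda/G_i)$ together with one independent point $\xi_0$ of density $e^{-|t|}/2$. Let $\Delta_k(\lambda)$ be the expected sum of the $k$ largest of these points, minus $\lambda$.

\begin{lemma}\label{lem:poi}
$\Delta_k(\lambda)>0$ for every integer $k\ge1$ and every positive $\lambda\in[k-1,k]$.
\end{lemma}

\section{Discussion}
For the difference in means with symmetric log-concave errors and enough controls, tilting improves design sensitivity whatever the size of the effect. The expansion may also be informative for modest $J$. For Gaussian errors with $\tau=2^{-1/2}$ and $J=5$, it approximates $1/(\Gc-1)-1/(\Gt-1)$ by $0.018$, while the simulated values in Table 1 of \citet{fog25} give $0.015$.

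The open question is not settled in full. We obtain $C^*$ by a subsequence argument that gives no numerical value, and we do not prove superiority at small effects for $3\le J<C^*$. Nor do we treat trimmed $m$-statistics. We conjecture that Theorem \ref{thm:main}(i) holds for all $J\ge2$.

\appendix
\begin{center}\Large Appendix\end{center}

Throughout, $C$ is a constant that may change from line to line, and auxiliary symbols are local to each proof. We write $\bar\ep$ for the mean of all $n$ errors and $r_j=\ep_j-\bar\ep$. As in \citet{fog25}, we use the remainder
\[
R(v,c)=|v-c|-|v|+c\,\sgn(v).
\]
It is nonnegative, vanishes for $|v|>|c|$, is $2$-Lipschitz in $c$, and has $\int R(v,c)\,dv=c^2$.

We also use these standard facts about log-concave densities \citep{kar61,lov07,sau14}.
\begin{itemize}
\item[(F1)] Linear images of log-concave vectors are log-concave. The function $\log\bar F$ is concave, so the hazard $h=f/\bar F$ is nondecreasing and $g\le\bar F/h$. Also $-f'/f\le h$.
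\item[(F2)] At variance one, $12^{-1/2}\le\sup f\le1$, and each moment is bounded by an absolute constant. For symmetric $f$ it follows that $h\ge3^{-1/2}$ on $[0,\infty)$.
\item[(F3)] An integrable log-concave function $\phi$ on $[0,\infty)$ satisfies $\int\phi\int t^2\phi\le2(\int t\phi)^2$.
\end{itemize}

\section{The expansion}
\subsection{Proof of Theorem \ref{thm:exp}}
It suffices to argue along an arbitrary sequence of allowed pairs with $J\to\infty$. The symbols $O_r$ and $o_r$ refer to the $L^r$ norm. The assumptions bound $\tau$ above and bound $g(\tau)$ and $B$ away from zero. They also give $|f(s)-f(t)|\le C|s-t|$ for all real $s$ when $|t|\le\tau+1/(2K)$.

Take $\Gamma=\Gc$ in \eqref{eq:fix}. Then $\kappa E(M)=\theta$, whereas the value of $\kappa$ at $\Gt$ is $\theta/\eta$. Since $1/\kappa=1+2/(\Gamma-1)$, we must show that
\begin{equation}\label{eq:goal}
n\{E(M)-\eta\}=D(\tau)+o(\tau^2).
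\end{equation}
Put $\xi=\kappa\{M-E(M)\}$, so that $\mu=\bar\ep+\tau+\xi$. Then $Y_j-\mu=v_j-\xi$, where $v_1=r_1$ and $v_j=r_j-\tau$ for $j\ge2$. With $N=\sum_j\sgn(v_j)$ and $b_n(t)=E|r_1-t|$, we have the exact decomposition
\begin{equation}\label{eq:dec}
n\{E(M)-\eta\}=\{b_n(0)+Jb_n(\tau)-nb_n(\theta)\}-\cov(\xi,N)+\sum_jE\{R(v_j,\xi)\}.
\end{equation}
The term in braces is, up to scaling, the heuristic $H^{(1)}$ of \citet{fog25}. The other two terms turn out to be of the same order.

\emph{Step 1: rough bounds.} Let $\hat F$ be the empirical distribution function of the errors and $\alpha=\hat F-F$. Let $b(t)=E|\ep-t|$ and $\hat b(t)=n^{-1}\sum_j|\ep_j-t|$. The $L^4$ norm of $\alpha(t)$ is at most $Cn^{-1/2}\{F(t)\bar F(t)\}^{1/4}$, so
\[
\sup|\hat b-b|\le|\hat b(0)-a|+2\int|\alpha|=O_4(n^{-1/2}).
\]
As $|M-\hat b(\mu)|\le\tau/n$, we get $M=b(\mu)+O_4(n^{-1/2})$. Jensen's inequality gives $E(M)\ge\tau+2g(\tau)-o(1)$. Hence $\kappa$ stays away from one, and $\kappa$ and $\Gamma-1$ are $O(\tau)$.

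Next, $\mu-\kappa b(\mu)=O_4(n^{-1/2})$, and $t-\kappa b(t)$ has slope at least $1-\kappa$. Since $E(\mu)=\tau$, this yields $\mu=\tau+O_4(n^{-1/2})$. Therefore
\[
M=A+O_4(n^{-1/2}),\qquad\kappa=(\tau/A)\{1+o(1)\},\qquad\xi=O_4(\tau n^{-1/2}).
\]

\emph{Step 2: linearization.} The uniform empirical process is asymptotically equicontinuous, and its supremum has bounded moments \citep{vdv96}. As $F$ is $K$-Lipschitz, it follows that
\begin{equation}\label{eq:emp}
\sup_{0\le t\le\tau}|\hat F(\bar\ep+t)-\hat F(t)-f(t)\bar\ep|=o_2(n^{-1/2}).
\end{equation}
Since $N=n\{1-2\hat F(\bar\ep+\tau)\}+O(1)$, this gives
\begin{equation}\label{eq:N}
N=\sum_j\chi(\ep_j)+o_2(n^{1/2}),\qquad\chi(\ep)=\sgn(\ep-\tau)-2f(\tau)\ep .
\end{equation}
Let $\bar A=\hat b(\bar\ep)=n^{-1}\sum_j|r_j|$. Then
\[
M-\bar A=\int_0^{\tau+\xi}\{2\hat F(\bar\ep+t)-1\}\,dt+O(\tau/n).
\]
The integral from $\tau$ to $\tau+\xi$ is $P\xi+O_2(\tau/n)$. By \eqref{eq:emp}, the integral from $0$ to $\tau$ is $\bar\zeta_1+o_2(\tau n^{-1/2})$, where $\bar\zeta_1$ is the sample mean of $\zeta_1(\ep)=|\ep-\tau|-|\ep|+P\ep$. Note that $|\zeta_1(\ep)|\le C\tau(1+|\ep|)$. Centering and solving for $\xi$,
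\begin{equation}\label{eq:xi}
\xi=\kappa'\{\bar A+\bar\zeta_1-E(\bar A+\bar\zeta_1)\}+o_2(\tau^2n^{-1/2}),\qquad\kappa'=\frac{\kappa}{1-\kappa P}=\frac\tau B\{1+o(1)\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:flat}
|\hat b(t)-\hat b(0)|\le2|t|(\sup|\alpha|+K|t|),
\end{equation}
so $\bar A=\hat b(0)+O_2(1/n)$. With $\zeta(\ep)=|\ep-\tau|+P\ep$, we conclude that
\begin{equation}\label{eq:var}
nE(\xi^2)=(\tau/B)^2\var(\zeta)+o(\tau^2).
\end{equation}

\emph{Step 3: the covariance.} We need $\cov(\bar A,N)$ to within $o(\tau)$, which \eqref{eq:N} alone does not give. Negating all errors shows that $\bar A$ is uncorrelated with $\sum_j\sgn(r_j)$. Hence $\cov(\bar A,N)=-2J\cov(\bar A,\1\{0<r_2<\tau\})$.

Let $m$ be the mean of the $J$ errors other than $\ep_2$. Given these errors, $r_2$ has density $(n/J)f(m+tn/J)$ at $t$. When $r_2=t$ we have $n\bar A=t+U_t$, where $U_t=\sum_{i\ne2}|\ep_i-m-t/J|$. Thus
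\begin{equation}\label{eq:int}
\cov(\bar A,N)=-2\int_0^\tau E[\{t+U_t-nE(\bar A)\}f(m+tn/J)]\,dt .
\end{equation}
Put $w_J=E\{b(m)\}$. Since $b(t)=a+f(0)t^2+O(|t|^3)$, we have $w_J=a+f(0)/J+O(J^{-3/2})$. Now $nE(\bar A)=Jw_J$. Also $E(U_t)=(J-1)w_{J-1}+O(1/J)$, because $\ep_i-m$ has a bounded symmetric density. So $E(U_t)-nE(\bar A)=-a+o(1)$.

We claim that $\cov\{U_t,f(m+t')\}=o(1)$ uniformly in $t\in[0,\tau]$, where $t'=tn/J$. By \eqref{eq:flat} for $J$ errors, $U_t=\sum_{i\ne2}|\ep_i|+O_2(1)$. As $f(m+t')=f(t')+O_2(J^{-1/2})$, the covariance equals
\[
E\Big\{\Phi_J(J^{1/2}m)\,J^{-1/2}\sum_{i\ne2}(|\ep_i|-a)\Big\}+o(1),\qquad\Phi_J(z)=J^{1/2}\{f(t'+zJ^{-1/2})-f(t')\}.
\]
Here $|\Phi_J(z)|\le C|z|$, and $\Phi_J$ is $K$-Lipschitz on intervals increasing to $\mathbb R$. For any sequence of values of $t$, pass to a subsequence on which $\Phi_J$ converges locally uniformly and the two normalized sums converge to a bivariate normal law. Its components are independent, since $\cov(\ep,|\ep|)=0$. Bounded fourth moments give uniform integrability, and the claim follows.

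Now \eqref{eq:int} gives $\cov(\bar A,N)=-2\int_0^\tau(t-a)f(t)\,dt+o(\tau)=\cov(|\ep|,\chi)+o(\tau)$. By \eqref{eq:N}, $\cov(\bar\zeta_1,N)=\cov(\zeta_1,\chi)+o(\tau)$. Both are $O(\tau)$, so \eqref{eq:xi} gives
\begin{equation}\label{eq:cov}
\cov(\xi,N)=(\tau/B)\cov(\zeta,\chi)+o(\tau^2).
\end{equation}

\emph{Step 4: the other terms.} The function $b_n''$ is bounded and equals $2f+o(1)$ uniformly on $[0,\tau]$. As $\theta=\tau-\tau/n$, the term in braces in \eqref{eq:dec} is
\[
\int_0^\tau tb_n''(t)\,dt+O(\tau^2/n)=a-B+o(\tau^2).
\]

Fix $j$ and condition on the errors other than $\ep_j$. The slope of $\mu$ in $\ep_j$ lies in $[1/(n\Gamma),\Gamma/n]$, so $\xi$ is a $C\tau/n$-Lipschitz function of $v_j$. Let $\xi_j$ be its value at $v_j=0$; then $\xi-\xi_j=O_4(\tau/n)$. The function $v_j\mapsto R(v_j,\xi)$ vanishes for $|v_j|>2|\xi_j|$ and has integral $\xi_j^2\{1+O(1/n)\}$. For $j\ge2$, the conditional density of $v_j$ on this range is $f(\tau)+O(|m_j|+|\xi_j|+1/n)$, where $m_j$ is the mean of the other errors. Hence $E\{R(v_j,\xi)\}=f(\tau)E(\xi^2)+O(\tau^2n^{-3/2})$. The term $j=1$ is $O(\tau^2/n)$.

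Inserting these estimates, \eqref{eq:var} and \eqref{eq:cov} into \eqref{eq:dec},
\[
n\{E(M)-\eta\}=a-B-\frac\tau B\cov\{\zeta,\sgn(\ep-\tau)\}+f(\tau)\{\var(\ep+\tau\zeta/B)-1\}+o(\tau^2).
\]
Finally, $\cov\{\zeta,\sgn(\ep-\tau)\}=P(A+B)-\tau$, $\tau P=A-B$, and $\ep+\tau\zeta/B=(A\ep+\tau|\ep-\tau|)/B$. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor}}
Use the last expression for $D$. As $\tau\to0$, we have $(a-B)/\tau^2\to f(0)$, $\{P(A+B)-\tau\}/\tau\to4x-1$, $\cov(\zeta,\ep)/\tau\to2f(0)-a$ and $\var(\zeta)\to1-a^2$. So
\[
aD(\tau)/\tau^2\to x-(4x-1)+x\{2(2xs-1)+s-1\}=c(f),
\]
and Theorem \ref{thm:exp} gives the first claim. If $s\ge6$ then $c(f)>0$ trivially. If $14-4\sqrt{10}<s<6$, the quadratic in $x$ has discriminant $(6-s)^2-16s<0$. For the last claim, mix a uniform density with a much narrower centered uniform density of vanishing weight, keeping $f(0)$ at $7/4$ times the original height. Then $(x,s)\to(7/16,4/3)$ and $c(f)\to-1/48$. \qed

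\section{Proof of Theorem \ref{thm:pos}}
\begin{lemma}\label{lem:nu}
Let $Z\ge0$ have a nonincreasing log-concave density $\phi$. Put $y=\phi(0)E(Z)$ and $\nu=\var(Z)/\{E(Z)\}^2$. Then $1/2\le y\le1$ and $\nu\ge(1+2y)/6$.
\end{lemma}
\begin{proof}
Scale so that $E(Z)=1$, and put $s=1+\nu$. The density is at most $\phi(0)$ and the hazard is at least $\phi(0)$, which gives the bounds on $y$. We may therefore assume $s<3/2$.

The measure $-d\phi$ on $(0,\infty)$ has mass $y$ and $j$th moment $jE(Z^{j-1})$. The Cauchy--Schwarz inequality for this measure gives $9s^2\le8E(Z^3)$. Also $-d\phi=\beta(z)\phi(z)\,dz$ with $\beta\ge0$ nondecreasing, plus possibly an atom at the right endpoint, which exceeds 1. The polynomial $c(z)=(z-2)^2(4z-1)$ changes sign only at $1/4$. Hence
\[
12\nu-2-4y=\int c\,(-d\phi)\ge\beta(1/4)E\{c(Z)\}.
\]
Finally, $E\{c(Z)\}=4E(Z^3)-17s+16\ge(16-9s)(2-s)/2>0$.
\end{proof}

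Both sides of the inequality in the theorem scale linearly with $(\ep,\tau)$. In this section we therefore take $\tau=1$ and leave the variance free. Let $Z$ have the law of $|\ep|-1$ given $|\ep|>1$, with $y$ and $\nu$ as in Lemma \ref{lem:nu}. Its density at zero is $\rho=h(1)=2f(1)/Q$. Put
\[
\omega=\frac1{1+E(Z)}=\frac\rho{\rho+y},\qquad b_0=E(|\ep|\1\{|\ep|\le1\}),\qquad c_0=E(\ep^2\1\{|\ep|\le1\}).
\]
Then $B=Q/\omega$, $A=B+P$, $a=b_0+B$ and $\var(\ep)=c_0+Q\{1+\nu(1-\omega)^2\}/\omega^2$. By symmetry,
\[
\var(A\ep+|\ep-1|)=(A^2+1)\var(\ep)+1-A^2-2Ac_0-2AB .
\]
Substituting in \eqref{eq:D} and using $\rho(1-\omega)=y\omega$ gives
\begin{align}
D&=b_0-f(1)\{Q+\omega(2-\omega)c_0\}+\Theta,\label{eq:D2}\\
\Theta&=-2P+(1+P)\omega+\frac y2\big[2PQ+(3P-1)\omega-(1+P)\omega^2\big]\nonumber\\
&\qquad+\frac{y\nu}2(1-\omega)\{(1+P^2)\omega+2PQ\}.\nonumber
\end{align}
This is increasing in $\nu$, so for a lower bound we set $\nu=(1+2y)/6\in[1/3,1/2]$.

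Define
\[
L=P/\rho,\qquad l=1-L,\qquad q=Q/L=2f(1)/P,\qquad w=1-q,\qquad v=1-y .
\]
Since $f$ is nonincreasing on $[0,1]$, we have $q\le1$, $f(1)\le b_0$ and $c_0\le2b_0/3$. Since $h\le\rho$ on $[0,1]$,
\[
b_0=\int_0^1\pr(|\ep|>t)\,dt-Q\ge P/\rho-Q=Lw,\qquad\rho\ge-\log Q\ge\frac{2P}{1+Q}.
\]
The last inequality says that $L\le(1+Q)/2$, or equivalently $Lw\le l$. The terms before $\Theta$ in \eqref{eq:D2} are at least $b_0P(1-q/3)\ge PLw(2+w)/3$. With $W=P+yL$ we have $\omega=P/W$, and so
\begin{align*}
\frac{W^2D}{PL}\ge{}&\frac{w(2+w)}3W^2+Pq(1-yQ)+yQ-2yW+y^2Q(P+W)\\
&+\frac{(3P-1)y^2}2+\frac{\nu y^2}2(1+P^2+2QW).
\end{align*}
Insert $Q=qL$, $P=1-qL$ and $W=1+(y-q)L$. The right side becomes $C_0+C_1L+C_2L^2$, where
\begin{align*}
C_0&=v^2+\nu y^2-w(1-w)/3,\\
C_1&=-v^2-y^2/2+w\{1/2+2v/3-v^2/2-(2-v)w/3+2w^2/3\},\\
C_2&=\{w(2+w)/3+y(1-w)-\nu y^2/2\}(v-w)^2+\nu y^4/2 .
\end{align*}
The braces in $C_1$ are at least $1/2-2w(1-w)/3\ge1/3$. Using $\nu=1/2-v/3$ and $w(w-l)\ge-l/4$,
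\[
C_0+C_1L\ge l(v^2+y^2/2-1/12)-y^2v/3 .
\]
The braces in $C_2$ are at least $\min(2/3,y)-y/4\ge1/3$. The number $z=L(v-w)$ is at least $v-l(1+v)$, so $z^2\ge vz-v^2/4\ge3v^2/4-lv(1+v)$. Also $L^2\ge3/4-l$. Hence
\[
C_2L^2\ge v^2/4-lv(1+v)/3+(3/4-l)y^4/6 .
\]
Adding the two bounds, and using $y^2/2-y^4/6\ge y^2/3$,
\[
\frac{W^2D}{PL}\ge\Big(\frac v2-\frac{y^2}3\Big)^2+l\Big(v-\frac12\Big)^2+\frac{y^4}{72}.
\]
Since $L\ge Q$ and $W/y^2\le4P+2L\le5$, we obtain $D\ge PQ/1800$. \qed

\section{Proofs of the tail lemmas}
\subsection{Proof of Lemma \ref{lem:far}}
For any integrable $X$, $E\{g(\tau-X)\}=\int\pr(X>t)\bar F(\tau-t)\,dt$. Put $x=\tau-t^*$ and $u=\bar F(x)$. By \eqref{eq:star},
\[
E\{g(\tau-V_1)\}-\Lambda\ge\frac12\int_{t^*}^\infty\pr(V_1>t)\bar F(\tau-t)\,dt-Jg(x).
\]
If $u=0$, the right side is at least $\Lambda>0$. Otherwise let $\bar F(t_1)=u^*$, so that $t^*\le t_1<x$. On $[t_1,x]$ we have $\pr(V_1>t)\ge J\bar F(t)/2$, and log-concavity gives $\bar F(t)\bar F(\tau-t)\ge u\bar F(t^*)$. By (F1), $g(x)\le u/h(x)\le u(x-t_1)/\log(u^*/u)$. The right side is therefore at least $Ju(x-t_1)\bar F(t^*)(1/4-1/5)>0$. Now apply \eqref{eq:top} and \eqref{eq:red}. \qed

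\subsection{Proof of Lemma \ref{lem:poi}}
Let $g_1(z)=E(\xi_0-z)_+=e^{-|z|}/2+(-z)_+$, and let $\psi$ be the digamma function. Then
\[
\Delta_k(\lambda)=\sum_{i\le k}\{\log\lambda-\psi(i)\}+E\{g_1(Z_k)\}-\lambda .
\]
Its second derivative in $\log\lambda$ is $E(e^{-|Z_k|})/2-\lambda$, which is negative for $\lambda\ge1$. For $k=1$, the ratio $E(e^{-|Z_1|})/\lambda=E\min(G_1/\lambda^2,1/G_1)$ decreases from infinity. So $\Delta_1$ is first strictly convex and then concave in $\log\lambda$. It is positive on the convex part, because $\Delta_1=E\{g_1(-Z_1)\}-\lambda\to0$ as $\lambda\to0$. It thus suffices to show $\Delta_k(k)>0$ and $\Delta_{k+1}(k)>0$ for all $k\ge1$.

Put $U=G_k/k$ and $e_k=k\{\log k-\psi(k)\}-1/2$. The standard bounds from the Stirling series give $e_k\ge1/(12k)-1/(120k^3)$. We have $\sum_{i\le k}\psi(i)=k\psi(k)+1-k$ and $z+g_1(z)=g_1(-z)$, and $G_{k+1}/k$ has the size-biased law of $U$. It follows that
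\begin{align*}
\Delta_k(k)&=e_k-E[\phi_1(U)\1\{U>1\}],&\phi_1(u)&=(u-1/u)/2-\log u,\\
\Delta_{k+1}(k)&=e_k-E[\phi_2(U)\1\{U<1\}],&\phi_2(u)&=(1-u^2)/2+u\log u .
\end{align*}
For $u>1$, $\phi_1'(u)=(u-1)^2/(2u^2)\le(u-1)/8$. So the first expectation is at most $\var(U)/16=1/(16k)<e_k$.

For $u<1$ put $w=u-1-\log u$. Comparing power series,
\[
\phi_2(u)=\sum_{j\ge3}\frac{(1-u)^j}{j(j-1)}\le\frac{(1-u)w}3 .
\]
By Stirling's bound, the density of $U$ is at most $\{k/(2\pi)\}^{1/2}u^{-1}e^{-kw}$. Changing variables to $w$, the second expectation is at most $k^{-3/2}/\{3(2\pi)^{1/2}\}$. For $k\ge3$ this is below $0.077/k$, whereas $e_k>0.082/k$.

For $k=1,2$ use $e^{-t}\le1-t+t^2/2$ and $\int_0^1u^j\phi_2(u)\,du=1/12,\,1/72,\,1/240,\,1/600$ for $j=0,1,2,3$. The second expectation is then at most
\[
\tfrac1{12}-\tfrac1{72}+\tfrac1{480}<0.072<e_1\quad(k=1),\qquad 4\big(\tfrac1{72}-\tfrac2{240}+\tfrac2{600}\big)<0.036<e_2\quad(k=2).
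\]
This completes the proof. \qed

\section{Theorem \ref{thm:main}}
\subsection{Proof of parts (i) and (ii)}
Suppose no such $C^*$ exists. Then there is a sequence of triples $(f,J,\tau)$ with $\max(J,\Gc)\to\infty$ and $\Gt\le\Gc$, that is,
\begin{equation}\label{eq:contra}
E\{H(\mu)\}\le\Lambda .
\end{equation}
We pass to subsequences freely. Put $p=\bar F(\tau)$, $\lambda=Jp$ and $t_J=J^{-1/5}$.

We first verify \eqref{eq:star}. The function $-\log\bar F$ is convex and nondecreasing, and it maps the errors to standard exponentials. By Jensen's inequality and the Chernoff bound, $\pr(\bar\ep_C>t)\le\{eu\log(1/u)\}^J$ when $u=\bar F(t)\le1/e$. Also $\pr(V_1>t)\ge u$. So there is an absolute $u_0\in(0,1/e)$ such that \eqref{eq:star} holds for all $J\ge2$ when $\bar F(t^*)=u_0$. Fourth moments give $J\,\pr(\bar\ep_C>t_J)\to0$, so for large $J$ it also holds with $t^*=t_J$.

\emph{Case 1: $J$ is bounded.} Then $\Gc\to\infty$. Take $\bar F(t^*)=u_0$; this $t^*$ is bounded. If $\tau\to\infty$, then $\bar F(\tau-t^*)\to0$. The same holds if $\tau$ is bounded, because $g(t^*)\ge u_0^2/2$ and
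\[
g(t^*)\bar F(\tau-t^*)\le E\{g(\tau-V_1)\}\le J\tau/(\Gc-1).
\]
Lemma \ref{lem:far} contradicts \eqref{eq:contra}.

\emph{Case 2: $J\to\infty$ and $p$ stays away from zero.} By (F1) and (F2), the conditions of Theorem \ref{thm:exp} hold with a fixed $K$. Also $P\ge2\tau f(\tau)\ge\tau p$. So $D(\tau)/\tau^2$ has a positive lower bound by Theorem \ref{thm:pos}, and Theorem \ref{thm:exp} contradicts \eqref{eq:contra}.

From now on $J\to\infty$ and $p\to0$. By (F2), $\tau\ge1/2-p$. Since $g''=f$ and $JE(\bar\ep_C^2\1\{\bar\ep_C>t_J\})\to0$, Taylor's formula gives the first inequality in
\begin{equation}\label{eq:Lam}
\Lambda\le Jg(\tau)+f(\tau-t_J)/2+o(1)\le Jg(\tau)+a/4+o(1).
\end{equation}
The second follows from $f(t)\le1/(2t)$ and $1=E(\ep^2)\le\tau a+o(1)$. Note that $a$ is bounded away from zero and that $Jg(\tau)\le\sqrt3\lambda$.

\emph{Case 3: $\lambda\to0$.} If $J\bar F(\tau-t_J)\to0$, apply Lemma \ref{lem:far} with $t^*=t_J$. Otherwise we may assume it stays away from zero, and then
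\[
Jf(\tau-t_J)\ge\{J\bar F(\tau-t_J)-\lambda\}/t_J\to\infty .
\]
As $f$ is nonincreasing on $[0,\infty)$, we get $J\bar F(\tau-x)\to\infty$ and $\pr(V_1>\tau-x)\to1$ for each $x>0$. So $E\{g(\tau-V_1)\}\ge g(0)-o(1)=a/2-o(1)$. By \eqref{eq:Lam}, $\Lambda\le a/4+o(1)$, which contradicts \eqref{eq:contra}.

\emph{Case 4: $\lambda\to\lambda_\infty\in(0,\infty]$.} Take $k=\lceil\lambda\rceil$, so $k=o(J)$. Put $p_0=p^{1/2}$ if $\lambda_\infty<\infty$, and $p_0=2p$ otherwise. Then $Jp_0\to\infty$, and eventually $Jp_0\ge3k/2$. Define $t_0$ by $\bar F(t_0)=p_0$, and let $\ell=1/h(t_0)\le\sqrt3$. We may assume $\ell\to\ell_\infty$. The hazard is at most $1/\ell$ below $t_0$ and at least $1/\ell$ above it.

We first replace the treated error by $\ell\xi_0$. Put $g_\ell(z)=E(\ell\xi_0-z)_+$. For symmetric $X$, $E(X-z)_+=E\{\max(|X|,|z|)-z\}/2$. The variable $|\ep|$ is stochastically larger than $\min(\ell|\xi_0|,t_0)$, so for all $z$,
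\begin{equation}\label{eq:gl}
g(z)-g_\ell(z)\ge-\ell e^{-t_0/\ell}/2\ge-\ell p_0 .
\end{equation}
Since $S_k=\sum_{i\le k}V_i+(Y_1-V_k)_+$, the replacement lowers $E(S_k)$ by $E\{(g-g_\ell)(V_k-\tau)\}$.

After the replacement, let $N(t)$ count the responses above $\tau+t$. The sum of the $k$ largest responses, minus $k\tau$, is
\[
\int_0^\infty N-\int_0^\infty(N-k)_+-\int_{-\infty}^0(k-N)_+ .
\]
The first integral has mean $Jg(\tau)+\ell/2$. The controls contribute to $N(t)$ a binomial count with mean $J\bar F(\tau+t)$. This mean is at most $\lambda e^{-t/\ell}$ for $t\ge0$, and at least $\lambda e^{-t/\ell}$ for $t_0-\tau\le t\le0$. A binomial variable is smaller in convex order than a Poisson variable of the same mean \citep{hoe56}. So over $t\ge t_0-\tau$, the two subtracted integrals have mean at most $\ell$ times that of their counterparts in the model of Lemma \ref{lem:poi}. By the same identity, that bound is $\ell\{1/2-\Delta_k(\lambda)\}$.

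The range $t<t_0-\tau$ contributes $o(1)$. For $0\le\tau+t<t_0$, put $z=J\bar F(\tau+t)\ge3k/2$. Then $E(k-N)_+\le ze^{-z/18}$ and $|dt|\le\sqrt3\,dz/z$, giving a total of at most $Ce^{-Jp_0/18}$. For $\tau+t<0$, we have $E(k-N)_+\le k\binom Jk2^{k+1-J}F(\tau+t)$, whose integral tends to zero because $k=o(J)$. We have shown that
\begin{equation}\label{eq:Sk}
E(S_k)-k\tau\ge Jg(\tau)+\ell\Delta_k(\lambda)+E\{(g-g_\ell)(V_k-\tau)\}-o(1).
\end{equation}

\emph{Case 4a: $\ell_\infty=0$.} For fixed $x>0$, Markov's inequality gives $\pr(V_k>\tau+x)\le e^{-x/\ell}\to0$. Also $J\bar F(\tau-x)\ge\min(Jp_0,\lambda e^{x/\ell})$, which diverges and is eventually at least $3k/2$. So $V_k-\tau\to0$ in probability. With \eqref{eq:gl} and Lemma \ref{lem:poi}, the right side of \eqref{eq:Sk} is at least $Jg(\tau)+a/2-o(1)$. By \eqref{eq:top} and \eqref{eq:Lam}, this contradicts \eqref{eq:contra}.

If instead $\ell_\infty>0$, then $f(\tau-t_J)\le f(t_0-t_J)\le(p_0+t_J)/\ell\to0$, so $\Lambda\le Jg(\tau)+o(1)$. Put $\Xi(t)=H(t)+kt-S_k\ge0$. Combining \eqref{eq:contra}, \eqref{eq:gl} and \eqref{eq:Sk},
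\begin{equation}\label{eq:Xi}
E\{\Xi(\mu)\}+\ell\Delta_k(\lambda)\to0 .
\end{equation}

\emph{Case 4b: $\ell_\infty>0$ and $\lambda_\infty<\infty$.} We may take $k$ constant. Then $\Delta_k(\lambda)\to\Delta_k(\lambda_\infty)>0$ by Lemma \ref{lem:poi}, contradicting \eqref{eq:Xi}.

\emph{Case 4c: $\ell_\infty>0$ and $\lambda_\infty=\infty$.} Here \eqref{eq:Xi} forces $\mu$ to be closer to $V_k$ than its fluctuations allow. Define $t_1$ by $\bar F(t_1)=p/2$. On $[t_0,t_1]$ we have $p/(2\ell)\le f\le2p/\ell$. Fix $\delta>0$ and put $r=\lfloor\delta k^{1/2}\rfloor$; the constants below do not depend on $\delta$. The $\bar F(V_i)$ are uniform order statistics, so with probability tending to one:
\begin{itemize}
\item at most $3k$ controls exceed $t_0$, and the number $N_1$ exceeding $t_1$ lies in $[k/3,k)$;
\item $V_k\ge t_0+\ell/4$ and $V_{k-r}-V_{k+r}\le C\delta k^{-1/2}$.
\end{itemize}
The slope of $\Xi$ is at least $r$ above $V_{k-r}$ and at most $-r$ below $V_{k+r}$. By \eqref{eq:Xi}, $\Xi(\mu)\le\delta^2$ with probability tending to one, and then $|\mu-V_k|\le C\delta k^{-1/2}$.

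Put $\gamma=\Gc-1$. By \eqref{eq:fix}, $\Phi(t)=H(t)-n(t-\bar Y)/\gamma$ vanishes at $\mu$. By \eqref{eq:red} and \eqref{eq:contra}, $n/\gamma\le n\Lambda/(J\tau)\le Ck$. So on the above events $\Phi$ is $Ck$-Lipschitz on $[t_0,\infty)$. Therefore
\begin{equation}\label{eq:conc}
\pr\{|\Phi(V_k)|\le C\delta k^{1/2}\}\to1 .
\end{equation}
Now condition on $Y_1$, on which controls exceed $t_1$, and on the values of the other controls. If $k/3\le N_1<k$, this fixes $V_k$. Then $\Phi(V_k)$ is a constant plus $1+1/\gamma$ times a sum of $N_1$ iid log-concave variables. Each has density at most $4/\ell$, and so variance at least $\ell^2/192$. By (F1) and (F2), the sum has density at most $Ck^{-1/2}$. The probability in \eqref{eq:conc} is thus at most $C\delta+o(1)$, a contradiction for small $\delta$. The cases are exhaustive. \qed

\subsection{Proof of part (iii)}
We first recover the second-order criterion of \citet[Theorem 4(i)]{fog25} as a lower bound, so as to allow densities with jumps. Take $J=2$ and $\Gamma=\Gt$ in \eqref{eq:fix}, so that $\kappa=\theta/\eta$. It suffices to show $E(M)>\eta$, since then $E(\mu_\Gamma)>\tau$.

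Let $T=\sum_j|r_j|$, $a_3=E(T)/3$ and $\bar s=\sum_j\sgn(r_j)/3$, and let $f_3$ be the density of $r_1$ at zero. Put $(d_1,d_2,d_3)=(1,-1/2,-1/2)$ and $c_j=\kappa M-\theta d_j$. Then $Y_j-\mu_\Gamma=r_j-c_j$, so
\[
E(M)=a_3-\kappa E(M\bar s)+\frac13\sum_jE\{R(r_j,c_j)\}.
\]
As $\tau\to0$, $\kappa/\theta\to1/a_3$ and $c_j/\theta\to T/(3a_3)-d_j$. The ratio $(M-T/3)/\theta$ is dominated by $C(1+T)$ and converges almost surely to $\sum_jd_j\sgn(r_j)/3-T\bar s/(3a_3)$. Symmetry, exchangeability and $\bar s^2=1/9$ then give $E(M\bar s)=-\theta/9+o(\theta)$.

In the last sum, substitute $r_j=\theta t$ and apply Fatou's lemma. This is permitted because the planar density of $(r_1,r_2,r_3)$ is symmetric and log-concave, and so is continuous at almost every point of the line $r_j=0$. Also $\eta\le a_3+f_3\theta^2$, since the density of $r_1$ is largest at zero. We obtain
\begin{equation}\label{eq:J2}
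\liminf_{\tau\to0}\frac{E(M)-\eta}{\theta^2}\ge\frac1{9a_3}+\frac{f_3E(T^2\mid r_1=0)}{9a_3^2}-\frac{f_3}2 .
\end{equation}

It remains to show that the right side is positive. Let $\rho$ be the range of the residuals, and let $x\in[0,\rho/3]$ be the absolute value of the middle one, so that $T=\rho+x$. The density $\pi(\rho,x)$ of this pair is proportional to the planar density at the point $\{(\rho-x)/2,\,x,\,-(\rho+x)/2\}$. The planar density is log-concave and invariant under permutations and negation. Averaging this point with its negated reversal gives $(\rho/2,0,-\rho/2)$. The point is itself a convex combination of permutations of $(T/2,0,-T/2)$. Hence
\begin{equation}\label{eq:sand}
\pi(\rho+x,0)\le\pi(\rho,x)\le\pi(\rho,0).
\end{equation}

For $c\in[1,4/3]$ put $m_j(c)=\int_0^\infty\rho^j\pi\{\rho,(c-1)\rho\}\,d\rho$ and $\pi_j=m_j(1)$. Let $\langle\cdot\rangle$ denote the average over $c$. Then
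\[
\langle m_1\rangle=3,\qquad E(T)=\langle cm_2\rangle/3,\qquad f_3=\pi_0/6,\qquad f_3E(T^2\mid r_1=0)=\pi_2/6 .
\]
So \eqref{eq:J2} is positive if $2\pi_2+4E(T)>\pi_0\{E(T)\}^2$.

Write $m_2=\pi_2v$ and $z=\langle cv\rangle$. By \eqref{eq:sand}, $c^{-3}\le v\le1$ and $m_0\ge\pi_0/c$; in particular $z\le7/6$. By (F3), $m_1\ge(m_0m_2/2)^{1/2}$, whence $\pi_0\pi_2\le18/\langle(v/c)^{1/2}\rangle^2$. Since $E(T)=\pi_2z/3$, it suffices to prove
\begin{equation}\label{eq:last}
\langle(v/c)^{1/2}\rangle>z(1+2z/3)^{-1/2}.
\end{equation}
As $v^{1/2}>3/5$, we have $v^{1/2}\ge1-5(1-v)/8$. With Jensen's inequality, the left side of \eqref{eq:last} is at least $(6/7)^{1/2}-(5/8)(7/6-z)$. The right side is concave in $z$, so it is at most its tangent at $7/6$, namely $7/8-(75/128)(7/6-z)$. The difference is at least $(6/7)^{1/2}-7/8-35/768>0.005$. \qed

\begin{thebibliography}{99}
\bibitem[Fogarty(2023)]{fog23} Fogarty, C. B. (2023). Testing weak nulls in matched observational studies. \emph{Biometrics}, 79, 2196--2207.
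\bibitem[Fogarty(2025)]{fog25} Fogarty, C. B. (2025). Tilted sensitivity analysis in matched observational studies. arXiv:2503.09736.
\bibitem[Gastwirth et~al.(2000)]{gas00} Gastwirth, J. L., Krieger, A. M., and Rosenbaum, P. R. (2000). Asymptotic separability in sensitivity analysis. \emph{J. R. Stat. Soc. B}, 62, 545--555.
\bibitem[Hoeffding(1956)]{hoe56} Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 27, 713--721.
\bibitem[Holzmann and Klar(2016)]{hol16} Holzmann, H. and Klar, B. (2016). Expectile asymptotics. \emph{Electron. J. Stat.}, 10, 2355--2371.
\bibitem[Karlin et~al.(1961)]{kar61} Karlin, S., Proschan, F., and Barlow, R. E. (1961). Moment inequalities of P\'olya frequency functions. \emph{Pacific J. Math.}, 11, 1023--1033.
\bibitem[Kr\"atschmer and Z\"ahle(2017)]{kra17} Kr\"atschmer, V. and Z\"ahle, H. (2017). Statistical inference for expectile-based risk measures. \emph{Scand. J. Stat.}, 44, 425--454.
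\bibitem[Leavitt et~al.(2026)]{lea26} Leavitt, T., Bowers, J., and Miratrix, L. (2026). Sequential sensitivity analysis for multiple assumptions: A framework for understanding racial disparity in police use of force. arXiv:2605.21893.
\bibitem[Lin et~al.(2026)]{lin26} Lin, M., Fogarty, C. B., and Xu, G. (2026). Stochastic sensitivity analysis for matched observational studies. arXiv:2606.05120.
\bibitem[Lov\'asz and Vempala(2007)]{lov07} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 307--358.
\bibitem[Newey and Powell(1987)]{new87} Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica}, 55, 819--847.
\bibitem[Rosenbaum(1987)]{ros87} Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. \emph{Biometrika}, 74, 13--26.
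\bibitem[Rosenbaum(2004)]{ros04} Rosenbaum, P. R. (2004). Design sensitivity in observational studies. \emph{Biometrika}, 91, 153--164.
\bibitem[Rosenbaum(2013)]{ros13} Rosenbaum, P. R. (2013). Impact of multiple matched controls on design sensitivity in observational studies. \emph{Biometrics}, 69, 118--127.
\bibitem[Saumard and Wellner(2014)]{sau14} Saumard, A. and Wellner, J. A. (2014). Log-concavity and strong log-concavity: A review. \emph{Stat. Surv.}, 8, 45--114.
\bibitem[van~der Vaart and Wellner(1996)]{vdv96} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Yadlowsky et~al.(2022)]{yad22} Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J., and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. \emph{Ann. Statist.}, 50, 2587--2615.
\end{thebibliography}
\end{document}
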